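# SHARP THRESHOLDS FOR MONOTONE PREFERENCE LEARNING WITH RANDOM FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When alternatives are scored through shared features, a gradient step in favor of one of them can make it lose ground to a third. For A random sub-Gaussian feature vectors in dimension D, this is known to be unlikely once D exceeds an unspecified multiple of log A. We locate the transition, both for independent features and for the worst pairwise independent ones. We obtain *(i)* the exact threshold and failure exponent for i.i.d. coordinates with any finite-variance law; *(ii)* a sharp, dimension-free threshold for Gaussian features with any covariance, and the limit law in the isotropic case, where the transition occurs at D ∼ 6 log A / log(4/3); and *(iii)* the optimal dependence on the sub-Gaussian parameter in each previously studied case. Pairwise independence can be costly: on the sphere, it nearly triples the required dimension.

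## 1 INTRODUCTION

Rating systems and reward models learn scores from comparisons. Their users expect *monotonicity*: an alternative that does better than predicted should not be penalized by the resulting update. With one parameter per alternative, this is automatic. With shared features, it depends on their geometry.

Anonymous (2027) showed that Stochastic Gradient Descent (SGD) on a generalized linear comparison model is *gap monotone* exactly when the feature vectors form no obtuse angle. For A distinct vectors, this forces D ≥ log₂ A (Danzer & Grünbaum, 1962). Their main probabilistic result bounds the failure probability for random features by $2A^2e^{-c\rho^2D}$, where ρ measures how well conditioned the feature distribution is.

This guarantee is one-sided. It does not say where monotonicity breaks down, whether ρ² is the right dependence, or whether the assumed pairwise independence is as good as full independence. We answer these questions for features with a common distribution. Our contributions are the following:

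- We bound the failure probability by an entropy program in Section 3.1. For *every* feature distribution, we also characterize the probability of a gap failure up to a universal factor.
- We show in Section 3.2 that the entropy program gives the exact threshold and failure exponent for i.i.d. coordinates, with no sub-Gaussian assumption.
- We settle the Gaussian case in Section 3.3.
  - The threshold is sharp whenever the effective rank grows, whatever the condition number.
  - Under independence it has an explicit formula, which reveals a regime governed by exceptional pairs of alternatives.
- We treat the sphere in Section 3.4, and replace ρ² by the optimal order in Section 3.5.

Earlier work is discussed further in Appendix A.

## 2 MODEL AND MONOTONICITY

### 2.1 Update rule and geometric conditions

Each of $A\ge3$ alternatives has a feature vector $x_a\in\mathbb R^D$ and a score $\theta_a=\langle\beta,x_a\rangle$. After comparing $a$ with $b$, SGD adds $\eta\delta(x_a-x_b)$ to β. Here $\eta>0$, and δ is the observed outcome minus the predicted one.

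The update is *individually monotone* if $\theta_a$ never moves against the sign of δ, and *gap monotone* if no gap $\theta_a-\theta_c$ does. By Anonymous (2027, Theorem 1), these properties are respectively equivalent to

$$\langle x_a-x_b,x_a\rangle\ge0\quad\text{and}\quad Z(x_a,x_b,x_c)\triangleq\langle x_a-x_b,x_a-x_c\rangle\ge0\qquad\text{for all }a,b,c.\tag{1}$$

A *failure* is a violation of either condition.

### 2.2 Random features

Throughout, the $x_a$ have a common centered law μ with finite second moment.

**Definition 1.** Let $p_3(\mu,A)$ be the failure probability for independent features, and $p_2(\mu,A)$ its supremum over pairwise independent features. We write $p_k^{\rm gap}$ when only gap failures are counted.

The index $k\in\{2,3\}$ is the number of vertices of a triangle that are guaranteed to be independent. Anonymous (2027, Theorem 2) proves $p_2\le2A^2e^{-c\rho^2D}$ in three cases:

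1. The coordinates are independent, with variances at least σ² and sub-Gaussian norms at most $K$, and $\rho=\sigma^2/K^2$.
2. $\mu=\mathcal N(0,\Sigma)$, and $1/\rho$ is the condition number of Σ.
3. $\|x_a\|=\sqrt D$, the vector $x_a$ has sub-Gaussian norm at most $K$, and $\rho=1/K^2$.

A scalar $X$ has sub-Gaussian norm at most $K$ if $\mathbb Ee^{X^2/K^2}\le2$. For a vector, this is required of all unit projections.

## 3 THRESHOLD RESULTS

### 3.1 General feature distributions

For a law ν on triples of vectors and $S\subseteq\{1,2,3\}$, let $\nu_S$ be its marginal on $S$. Let $f_S$ be the density of $\nu_S$ with respect to $\mu^{\otimes S}$, and $H_S\triangleq\mathrm{KL}(\nu_S\|\mu^{\otimes S})$, with $H_\emptyset=0$.

**Definition 2.** The law ν is *admissible* if it has finite second moments and $\mathbb E_\nu Z<0$. With infima over admissible laws, set

$$\tau_k(\mu)\triangleq\inf_\nu\max_{1\le|S|\le k}\frac{H_S}{|S|},\qquad E_k(\mu,R)\triangleq\inf_\nu\max_{0\le|S|\le k}\big(H_S-|S|R\big).$$

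**Theorem 1.** *For every μ and $k\in\{2,3\}$:*

1. $p_k(\mu,A)\le e^{-E_k(\mu,\log(A+1))}\le(A+1)e^{-\tau_k(\mu)}$.
2. *Let $\Lambda_k$ be the infimum of those $\Lambda\ge1$ for which some law on $\{Z<0\}$ satisfies $f_S\le\Lambda A^{|S|}$ for $1\le|S|\le k$. Then*
$$\frac1{240\Lambda_k}\le p_k^{\rm gap}(\mu,A)\le\frac1{\Lambda_k}.$$

The proof is in Appendix B.1. For $k=2$, it plants an obtuse triangle in the sample without changing the law of any pair.

### 3.2 Independent coordinates

**Theorem 2.** *Let $k\in\{2,3\}$.*

1. *Let $\mu=\pi^{\otimes D}$, where π is a fixed centered law on ℝ with finite variance. If $D\to\infty$ and $(\log A)/D\to R<\infty$, then*
$$-\frac1D\log p_k\to E_k(\pi,R),\qquad p_k\to\begin{cases}0&\text{if }R<\tau_k(\pi),\\1&\text{if }R>\tau_k(\pi).\end{cases}$$
2. *Let $\mu=\pi_1\otimes\dots\otimes\pi_D$, where $D\ge2$ and each $\pi_i$ is a centered law on $[-1,1]$ with $\pi_i^{\otimes3}(Z\le-\gamma)\ge\gamma>0$. Then Theorem 1(1) is matched by*
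$$1-p_k\le2\exp\big(-Ae^{-\tau_k(\mu)-C_\gamma D^{3/4}\log D}\big).$$

The proof is in Appendix B.2. The condition on γ keeps the coordinates away from two-point laws, which never produce an obtuse angle.

### 3.3 Gaussian features

Condition (1) is scale invariant. We therefore normalize the eigenvalues of Σ as $1=\lambda_1\ge\dots\ge\lambda_D>0$, and write $r\triangleq\sum_i\lambda_i$ for the effective rank.

**Theorem 3.** *Let $\mu=\mathcal N(0,\Sigma)$ and $\tau_k=\tau_k(\mu)$.*

1. *There is a universal constant $C$ such that, for $k\in\{2,3\}$ and all $A$,*
$$1-2\exp\big(-Ae^{-\tau_k-Cr^{3/4}}\big)\le p_k\le(A+1)e^{-\tau_k}.$$
2. *The threshold under independence is*
$$\tau_3=\max_{0<s\le1,\ 0\le t<1}\frac1{2+s}\sum_{i=1}^D\phi_s(t\lambda_i),\tag{2}$$
*where*
$$\phi_s(y)\triangleq\frac s2\log\Big(1+\frac{2y}s\Big)+\frac12\log\Big(1+\frac{sy}{s+2y}\Big)+\frac12\log(1-y).$$
3. *We have $r/42<\tau_2\le\tau_3\le r/2$ and $\tau_3\ge\frac r6\log\frac43$. For $\Sigma=I$, the last bound is an equality and $\tau_2<D/41$. The constant 1/2 is optimal.*

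Theorem 3 is proved in Appendices C.1–C.3. It places the transition at $\log A=\tau_k+O(\tau_k^{3/4})$, uniformly over dimensions and spectra.

*Remark 1.* Setting $s=1$ in (2) amounts to Chernoff's inequality and a union bound over triples. This gives at most $r/3$, since $\phi_1(y)\le y$. For a covariance with one dominant direction, the true threshold approaches $r/2$. Obtuse triangles then cluster on exceptional pairs $(b,c)$, and failure must wait for such a pair to appear.

For isotropic features, we can also describe the transition window.

**Proposition 1.** *For independent $\mathcal N(0,I_D)$ features, uniformly in $A$ as $D\to\infty$,*
$$\mathbb P(\text{individual and gap monotonicity})=\exp\Big(-\frac{A^3(3/4)^{D/2}}{\sqrt{2\pi D}}\Big)+o(1).$$

The proof is in Appendix C.4.

### 3.4 Spherical features

**Proposition 2.** *Let μ be uniform on a sphere centered at the origin of $\mathbb R^D$, with $D\to\infty$ and $(\log A)/D\to R$. Then $p_k\to0$ if $R<R_k$ and $p_k\to1$ if $R>R_k$, where*
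$$R_3=\tfrac16\log\tfrac{27}{16},\qquad R_2=\tfrac14\log\tfrac98.$$

The proof is in Appendix D.1.

### 3.5 Optimal dependence on the sub-Gaussian parameter

**Theorem 4.** *In Cases 1, 2 and 3 of Section 2.2, $p_2$ is at most, respectively,*
$$2A^2\exp\Big(-\frac{\rho D}{72\log(8/\rho)}\Big),\qquad(A+1)e^{-\rho D/42},\qquad A^2e^{-\rho D/9}.$$
*These orders are optimal. Let $\bar\rho=\rho/\log(8/\rho)$ in Case 1 and $\bar\rho=\rho$ otherwise. For every sufficiently small fixed ρ, each case contains laws with $p_3\to1$ when $D\to\infty$ and $\log A\ge C\bar\rho D$, where $C$ is universal.*

The proof is in Appendix D.2.

*Remark 2.* Anonymous (2027) also allows the law to vary between alternatives. In that generality, ρ² cannot be improved in Case 1. Take $x_1$ uniform on $\{\pm\sqrt\rho\}^D$ and $x_2,x_3$ uniform on $\{\pm1\}^D$, independently. Then $Z$ is a sum of bounded i.i.d. terms of mean ρ and variance $1+2\rho$, whose Cramér rate at zero is $\Theta(\rho^2)$ as $\rho\to0$.

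## 4 NUMERICAL VALUES

Table 1 evaluates the thresholds above and involves no simulation. The gap boundary fitted to Monte Carlo data by Anonymous (2027, Figure 1) has slope $0.719920/0.035410\approx20.3$, close to the exact asymptotic value.

Table 1: Critical value of $D/\log A$.

| Feature law | Independent | Worst pairwise independent |
|---|---|---|
| Standard Gaussian | $6/\log(4/3)\approx20.86$ | between 41 and 42 |
| Uniform on the sphere | $6/\log(27/16)\approx11.47$ | $4/\log(9/8)\approx33.96$ |

# Supplementary material

## A ADDITIONAL RELATED WORK

**Acute sets and random triangles.** First-moment estimates for angles underlie the random constructions of acute sets by Erdős & Füredi (1983) and Harangi (2011). For the extremal problem, see Gerencsér & Harangi (2019; 2026). The probability that a single triangle is obtuse is computed by Eisenberg & Sullivan (1996) for standard Gaussian points, and expressed as an integral by Drivas & Retakh (2025) for spherical points. We claim no novelty for these single-triangle estimates.

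**Conditions on pairs.** Individual monotonicity is essentially Fisher separability, for which Grechuk et al. (2020) give optimal bounds in several families. Cai et al. (2013) study the extreme angles that pairs of random points subtend at the origin. Gap monotonicity involves three sample points, whose vertices and edges can each be the bottleneck.

**Thresholds and entropy.** Conditions indexed by subsets appear in the multivariate covering lemma (Noorzad et al., 2015; Liu et al., 2019). Guruswami et al. (2020) show that the first moment gives the threshold for symmetric properties of random codes, and that this can fail without symmetry. The laws in Theorem 1(2) are analogues of Talagrand's spread measures (see Frankston et al., 2021). Our conditioning argument follows Csiszár (1984), and $s$ in (2) plays the role of the parameter of Gallager (1965). Extremal problems under limited independence are studied by Benjamini et al. (2012). Our construction starts from Bernstein's classical parity example.

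**Positioning.** For independent features, Theorems 1 and 2(1) adapt these established methods. The main new arguments are the pairwise independent construction, the treatment of arbitrary Gaussian spectra, and the solution (2) of the entropy program.

## B PROOFS FOR GENERAL AND PRODUCT LAWS

We use standard properties of relative entropy. It is convex, and it is superadditive when the reference law is a product. Nonnegativity of conditional mutual information gives

$$H_S+H_T\le H_{S\cup T}+H_{S\cap T}.\tag{3}$$

The Gibbs principle states that $\mathrm{KL}(P\|Q)+\mathbb E_Pg\ge-\log\mathbb E_Qe^{-g}$, with equality for $dP\propto e^{-g}dQ$. The constant $C$ may change from line to line.

### B.1 General feature distributions

*Proof of Theorem 1.* **Upper bounds.** Fix a family as in Definition 1, with failure probability $p>0$. Let $x_0\sim\mu$ be independent of it. On failure, select the first triple $(a,b,c)$ with $Z<0$ if there is one. Otherwise select the first pair $(a,b)$ violating (1), and put $c=0$. The selected indices are distinct.

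Let ν be the law of $(x_a,x_b,x_c)$ given failure. Summing over the possible indices gives

$$\nu_S\le p^{-1}(A+1)^{|S|}\mu^{\otimes S}\qquad(|S|\le k).$$

Hence ν has finite second moments and $H_S\le|S|\log(A+1)+\log(1/p)$. Since $\mathbb Ex_0=0$, both selections give $\mathbb E[Z\mid x_1,\dots,x_A]<0$. So ν is admissible, and $E_k(\mu,\log(A+1))\le\log(1/p)$. Definition 2 gives $E_k(\mu,R)\ge\tau_k(\mu)-R$, which proves Item 1.

Conditioning on a gap failure instead, we do not need $x_0$, and we obtain the upper bound of Item 2.

For the lower bounds, fix ν on $\{Z<0\}$ with $f_S\le\Lambda A^{|S|}$ everywhere for $1\le|S|\le k$.

**Lower bound for $k=3$.** Take three disjoint groups of $m=\lfloor A/3\rfloor\ge A/5$ alternatives. Let $Y$ be the average of $f_{123}(x_a,x_b,x_c)$ as $a,b,c$ range over the respective groups. Then $\mathbb EY=1$. Sorting pairs of triples by the positions where they agree,

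$$\mathbb EY^2\le1+\sum_{S\ne\emptyset}m^{-|S|}\int f_S^2\,d\mu^{\otimes S}\le1+\Lambda\sum_{S\ne\emptyset}5^{|S|}\le216\Lambda.$$

By Cauchy–Schwarz, $p_3^{\rm gap}\ge\mathbb P(Y>0)\ge1/(216\Lambda)$.

**Lower bound for $k=2$.** Put $g(u,v)=\sum_{i<j}[f_{ij}(u,v)+f_{ij}(v,u)]$. For a finite list of vectors, let $W$ be the sum of $g$ over its unordered pairs.

Draw $y\sim\nu$ and, independently, $w\sim\mu^{\otimes A}$. We have $g\le6\Lambda A^2$, $\mathbb Eg(y_i,w_a)\le6\Lambda A$, and $\mathbb Eg(w_a,w_b)=6$ for $a\ne b$. Thus $\mathbb EW(y,w)\le39\Lambda A^2$, and the event $\mathcal G=\{W(y,w)\le78\Lambda A^2\}$ has probability at least 1/2.

For $S\subseteq\{1,2,3\}$, form a list of length $A$ by replacing $w_i$ with $y_i$ for $i\in S$, and permute it uniformly. Let $P_{\rm even}$ and $P_{\rm odd}$ be its laws given $\mathcal G$, when $S$ is uniform among the sets of even and odd size, respectively. They have three properties.

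- Their two-point marginals coincide. Indeed, for either parity, any two membership indicators of $S$ are independent fair bits, and $\mathcal G$ does not depend on $S$.
- Under $P_{\rm odd}$, there is an obtuse angle with probability at least 1/4, from the choice $S=\{1,2,3\}$.
- $P_{\rm even}\le59\Lambda\,\mu^{\otimes A}$. Without conditioning, the density of the permuted list $x$ is $\frac14\big(1+\frac{W(x)}{A(A-1)}\big)$. Conditioning at most doubles this density and restricts it to $W(x)\le78\Lambda A^2$. The result is at most $\frac12(1+117\Lambda)$.

It follows that

$$\mu^{\otimes A}+\frac{P_{\rm odd}-P_{\rm even}}{59\Lambda}$$

is a probability measure whose two-point marginals are all $\mu^{\otimes2}$. It dominates $P_{\rm odd}/(59\Lambda)$, so $p_2^{\rm gap}\ge1/(236\Lambda)$. □

Our threshold converses use the following consequence.

**Lemma 1.** *Let $h_S\ge0$. Suppose that the event $T=\{Z<0,\ \log f_S\le h_S\text{ for }1\le|S|\le k\}$ has probability at least 1/2 under some law ν with densities $f_S$. With $h_\emptyset=0$ and $h=\max_{1\le|S|\le k}h_S/|S|$,*
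$$p_k\ge\frac1{480}\min_{|S|\le k}A^{|S|}e^{-h_S},\qquad1-p_k\le2\exp(-Ae^{-h}/960).$$

*Proof.* The marginal densities of $\nu(\cdot\mid T)$ are at most $2e^{h_S}$, so Theorem 1(2) gives the first bound. For a sample of size $m=\lceil3e^h\rceil\le4e^h$, its constructions apply with $\Lambda=1$. Take $\lfloor A/m\rfloor$ independent copies of that sample, and complete the family with independent vectors. This preserves the required independence, and gives $1-p_k\le(1-1/240)^{\lfloor A/m\rfloor}$. □

### B.2 Independent coordinates

*Proof of Theorem 2.* **Item 1.** Given an admissible ν for $\pi^{\otimes D}$, average its $D$ coordinate marginals to obtain a law $\bar\nu$ on $\mathbb R^3$. This law is admissible, and $DH_S(\bar\nu)\le H_S(\nu)$ by superadditivity and convexity. Theorem 1 gives

$$p_k\le\exp\big(-DE_k(\pi,D^{-1}\log(A+1))\big)\le(A+1)e^{-D\tau_k(\pi)}.$$

The function $E_k(\pi,\cdot)$ is 3-Lipschitz or identically infinite, so both upper bounds on $p_k$ follow.

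Conversely, let ν be admissible for π, with $H_S<\infty$ for $|S|\le k$. Both $Z$ and $\log f_S$ are ν-integrable. By the law of large numbers, Lemma 1 applies to $\nu^{\otimes D}$ with $h_S=D(H_S+\varepsilon)$ for large $D$. Optimize over ν and let $\varepsilon\to0$.

**Item 2.** Constants here depend on γ. Let $\omega_i$ be $\pi_i^{\otimes3}$ conditioned on $Z\le-\gamma$. Its marginal densities are at most $1/\gamma$. The law $\bigotimes_i\omega_i$ shows that $\tau_k\le CD$, and it handles bounded $D$ through Lemma 1. So assume $D$ is large.

Choose an admissible ν with $H_S\le|S|(\tau_k+1)$ for $|S|\le k$, and let $\nu^i$ be its coordinate marginals. Put $M=D^{1/4}$. Let $T_i$ be the set where all marginal log-densities of $\nu^i$ with $|S|\le k$ are at most $M$, and let $\varepsilon_i=\nu^i(T_i^c)$. The positive part of a log-density has mean at most the relative entropy plus one. Markov's inequality and superadditivity therefore give $\sum_i\varepsilon_i\le CD/M$.

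With $\vartheta=C_1/M$, define

$$\tilde\nu^i=(1-\vartheta)\big(\nu^i|_{T_i}+\varepsilon_i\omega_i\big)+\vartheta\omega_i,\qquad\tilde\nu=\textstyle\bigotimes_i\tilde\nu^i.$$

On $[-1,1]^3$ we have $-1\le Z\le4$. For large $C_1$, it follows that $\mathbb E_{\tilde\nu}Z\le CD/M-\vartheta\gamma D\le-D/M$, while $\mathrm{Var}_{\tilde\nu}Z\le CD$.

For a two-component mixture, the average relative entropy of the components exceeds that of the mixture by at most the binary entropy $\mathsf h$ of the weights. Together with convexity, this gives

$$H_S(\tilde\nu^i)\le H_S(\nu^i)+\mathsf h(\varepsilon_i)+(\varepsilon_i+\vartheta)\log(1/\gamma).$$

Summing and using concavity of $\mathsf h$ yields $H_S(\tilde\nu)\le|S|\tau_k+CD^{3/4}\log D$.

Each coordinate density is at most $e^M+1/\gamma$, and $u\log^2u\le1$ on $[0,1]$. Hence each marginal log-density of $\tilde\nu$ has variance at most $CDM^2=CD^{3/2}$. Chebyshev's inequality and Lemma 1 conclude. □

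## C PROOFS FOR GAUSSIAN FEATURES

### C.1 Reduction to matrices and bounds on the threshold

After diagonalizing and standardizing, a triple is a list $(\xi^i)_{i\le D}$ of vectors in $\mathbb R^3$, which are independent standard Gaussians under $\mu^{\otimes3}$. Then $Z=\sum_i\lambda_iz(\xi^i)$, where

$$z(\xi)=\Big(\xi_1-\frac{\xi_2+\xi_3}2\Big)^2-\Big(\frac{\xi_2-\xi_3}2\Big)^2.\tag{4}$$

If ξ has second-moment matrix $G$, then $\mathbb Ez=\ell(G)\triangleq G_{11}-G_{12}-G_{13}+G_{23}$. Let $j(v)=\frac12(v-1-\log v)$, and let $J_S(G)$ be the sum of $j$ over the eigenvalues of the principal submatrix $G_S$. Write $u=(0,1,-1)^\top$, so that $z(u)=-1$.

**Lemma 2.** *We have $\tau_k\le r/2$ and*
$$\tau_k=\inf\Big\{\max_{1\le|S|\le k}\frac1{|S|}\sum_iJ_S(G^i)\ :\ G^i\succeq0,\ \sum_i\lambda_i\ell(G^i)\le0\Big\}.$$

*Proof.* Among laws with a given second-moment matrix, the centered Gaussian minimizes relative entropy to the standard Gaussian. With superadditivity, this gives $H_S\ge\sum_iJ_S(G^i)$, with equality for $\bigotimes_i\mathcal N(0,G^i)$. This proves the formula with a strict constraint.

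Now take $G^1=I+v\,uu^\top$ and $G^i=I$ for $i>1$. The constraint equals $r-v$, and the objective is at most $v/2$. The choice $v=2r$ is strictly feasible, so by convexity the constraint may be made non-strict. The choice $v=r$ gives $\tau_k\le r/2$. □

*Proof of Theorem 3(3), using (2), which is proved independently in Appendix C.3.* Write

$$Z=\big(\tfrac12\|y_1\|^2-\langle y_1,y_2\rangle\big)+\big(\tfrac12\|y_1\|^2-\langle y_1,y_3\rangle\big)+\langle y_2,y_3\rangle.$$

Applying the Gibbs principle to each term gives, for admissible ν and $0<t<1$,

$$H_{12}+H_{13}+H_{23}\ge\sum_i\psi(t\lambda_i),\qquad\psi(y)=\log(1+y-y^2)+\tfrac12\log(1-y^2).$$

The function ψ is concave and vanishes at 0, so $6\tau_2\ge r\psi(0.3)>r/7$. Likewise $\phi_1(y)=\frac12\log[(1+3y)(1-y)]$ is concave, so $3\tau_3\ge r\phi_1(1/3)=\frac r2\log\frac43$.

For $\Sigma=I$, apply Lemma 2 with every $G^i$ equal to one of

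$$G^\star=\frac16\begin{pmatrix}4&1&1\\1&7&-2\\1&-2&7\end{pmatrix},\qquad G'=\begin{pmatrix}0.83&0.258&0.258\\0.258&1.08&-0.314\\0.258&-0.314&1.08\end{pmatrix}.$$

Both are positive definite with $\ell=0$. Their values of $J_S/|S|$, rounded, are:

| $S$ | {1} | {2}, {3} | {1,2}, {1,3} | {2,3} | {1,2,3} |
|---|---|---|---|---|---|
| $G^\star$ | 0.0361 | 0.0063 | 0.0303 | 0.0275 | $\frac16\log\frac43\approx0.0479$ |
| $G'$ | 0.0082 | 0.0015 | 0.0241 | 0.0236 | not needed |

Hence $\tau_3=\frac D6\log\frac43$ and $\tau_2<D/41$.

Finally, let Σ have one eigenvalue 1 and $n^2$ eigenvalues $1/n$. Since $\phi_s(0)=0$ and $\phi_s'(0)=1$, formula (2) gives $\liminf_n\tau_3/r\ge t/(2+s)$ for every fixed $s,t$. Let $s\to0$ and $t\to1$. □

### C.2 Sharpness for every spectrum

A near-optimal law in Lemma 2 may put a very large variance on a few coordinates, and then it does not concentrate. We replace these variances by deterministic shifts.

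*Proof of Theorem 3(1).* The upper bound is Theorem 1(1). For the lower bound, choose feasible $G^i$ with $\sum_iJ_S(G^i)\le|S|(\tau_k+1)$ for $|S|\le k$. By convexity, we may take them invariant under exchanging the indices 2 and 3.

Let $d_i=\operatorname{Tr}G^i$. Since $j(v)\ge v/4-1/2$, the constraints for singletons give

$$\sum_i(d_i-6)_+\le12(\tau_k+1)\le18r.\tag{5}$$

Put $M=12\sqrt r$ and $\mathcal I=\{1\}\cup\{i:d_i>M\}$. By (5), $|\mathcal I|\le4\sqrt r$, every $d_i\le24r$, and $\sum_{i\in\mathcal I}d_i\le42r$.

Let $B=C_1r^{3/4}$, with $C_1\ge1$ chosen below. Under ν, let the $\xi^i$ be independent, with law $\mathcal N(0,G^i)$ for $i\notin\mathcal I$, and

$$\xi^i\sim\mathcal N(\sqrt{v_i}\,u,I),\qquad v_i=G^i_{22}+1+B\mathbf 1\{i=1\},\qquad i\in\mathcal I.$$

**Means.** By (4) and symmetry, $\ell(G^i)\ge-G^i_{22}$. For $i\in\mathcal I$ we have $\mathbb E_\nu z(\xi^i)=1-v_i$. As $\lambda_1=1$, it follows that $\mathbb E_\nu Z\le-B$.

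An index $i\in\mathcal I$ contributes to $H_S$ the amount

$$\tfrac12v_i|S\cap\{2,3\}|\le\tfrac12\operatorname{Tr}G^i_S+1+B\mathbf 1\{i=1\}.$$

Moreover, $\frac12\operatorname{Tr}G^i_S\le J_S(G^i)+\frac32+\frac32\log(24r)$. Summing gives $H_S\le|S|\tau_k+B+Cr^{3/4}$.

**Variances.** An index $i\notin\mathcal I$ contributes $\frac12\|G^i_S-I\|_F^2$ to $\mathrm{Var}_\nu\log f_S$. This is at most $2MJ_S(G^i)$, because $(v-1)^2\le4\max(1,v)j(v)$. An index $i\in\mathcal I$ contributes at most $2v_i$.

The contributions to $\mathrm{Var}_\nu Z$ are at most $C\lambda_i^2d_i^2$ and $C(1+v_i)$, respectively. Outside $\mathcal I$ we have $d_i^2\le72+2M(d_i-6)_+$. By (5) and $\sum_i\lambda_i^2\le r$, the variances of $Z$ and of every $\log f_S$ are thus at most $C(r^{3/2}+B)$.

By Chebyshev's inequality, each of these at most eight variables deviates from its mean by $B$ or more with probability at most $C/C_1$. Choose $C_1$ to make this at most 1/16. Lemma 1 then applies with $h\le\tau_k+Cr^{3/4}$. □

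### C.3 Solving the entropy program

*Proof of Theorem 3(2).* Let $\Psi(s,t)=\sum_i\phi_s(t\lambda_i)$, and let $\tau^*$ be the supremum in (2). For a law ν of finite relative entropy, put $\Delta=H_{123}-H_{23}$. This is the conditional relative entropy of the first vertex given the other two.

**Lower bound.** Under the reference law, $m=(\xi_2+\xi_3)/2$ and $d=(\xi_2-\xi_3)/2$ are independent $\mathcal N(0,1/2)$ variables. A Gaussian integral gives

$$Q\triangleq-s\log\mathbb E_{\xi_1}e^{-yz(\xi)/s}=\frac s2\log\Big(1+\frac{2y}s\Big)+\frac{sy}{s+2y}m^2-yd^2,$$

and then $-\log\mathbb Ee^{-Q}=\phi_s(y)$. Apply the Gibbs principle first to vertex 1 given the others, and then to vertices 2 and 3. For all $s>0$ and $0\le t<1$, we get

$$H_{23}+s\Delta+t\,\mathbb E_\nu Z\ge\Psi(s,t).\tag{6}$$

Equality holds for a centered Gaussian law $\nu^{s,t}$, which is a product over coordinates and symmetric in vertices 2 and 3. Since $H_{23}+s\Delta=(1-s)H_{23}+sH_{123}$, inequality (6) gives $\tau_3\ge\tau^*$.

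**Optimality conditions.** We have $\tau^*\ge\Psi(1,1/3)/3>0$. The function Ψ vanishes at $t=0$, extends continuously to nonpositive values at $s=0$, and tends to $-\infty$ uniformly in $s\le1$ as $t\to1$. So the supremum is attained at some $(s,t)$ with $s>0$ and $0<t<1$.

Fix $\nu=\nu^{s,t}$. The left side of (6) is affine in the two parameters, lies above Ψ, and touches it at the maximizer. There, $\partial_t\Psi=\mathbb E_\nu Z$ and $\partial_s\Psi=\Delta$. Optimality gives $\mathbb E_\nu Z=0$ and $\Delta\ge\tau^*$, with $\Delta=\tau^*$ if $s<1$. As $H_{23}+s\Delta=(2+s)\tau^*$, in either case

$$H_{123}=3\tau^*,\qquad H_{23}\le2\tau^*.$$

By (3) and symmetry, $2H_2\le H_{23}$ and $2H_{12}\le H_{123}+H_1$. By Lemma 2, it only remains to show $H_1\le\tau^*$. If $s<1$, this follows from $H_1\le\Delta$, which is again (3).

**The case $s=1$.** Here $d\nu\propto e^{-tZ}d\mu^{\otimes3}$. Write $z=\frac32U^2-\frac12V^2$, where $U=(2\xi_1-\xi_2-\xi_3)/\sqrt6$ and $V=(\xi_2-\xi_3)/\sqrt2$. In coordinate $i$, with $y=t\lambda_i$, the variables $U$ and $V$ have variances

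$$\alpha=\frac1{1+3y},\qquad\zeta=\frac1{1-y},$$

and $\xi_1$ has variance $(1+2\alpha)/3$. Thus $H_{123}=\sum_i[j(\alpha_i)+j(\zeta_i)]$, and $\mathbb E_\nu Z=0$ reads $\sum_i(\alpha_i+\zeta_i-2)=0$. The series $j(1-w)=\frac12\sum_{n\ge2}w^n/n$ gives $H_1\le\frac49\sum_ij(\alpha_i)$.

Consider, on $[0,1)$,

$$F(y)\triangleq6j(\zeta)-2j(\alpha)-(\alpha+\zeta-2)=2(\zeta-\alpha)-3\log\zeta+\log\alpha.$$

Its derivative is $(3y-1)(\zeta^2-3\alpha^2)$. The second factor is increasing and changes sign in $(0,1/3)$. So $F$ is minimized at 0 or at 1/3, where it equals 0 and $2-\log(27/4)>0$. Hence $F\ge0$.

Summing over coordinates gives $\sum_ij(\alpha_i)\le3\sum_ij(\zeta_i)$. Therefore $H_1\le\frac49\cdot\frac34H_{123}=\tau^*$. □

### C.4 The transition window

*Proof of Proposition 1.* Put $q=(3/4)^{D/2}$. Both the probability and its claimed approximation decrease in $A$, so it suffices to treat $A^3q/\sqrt{2\pi D}\to\lambda\in(0,\infty)$. Then $(\log A)/D\to\frac16\log\frac43>0.04$.

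Since $\mathbb Ee^{-\langle x_a-x_b,x_a\rangle}=2^{-D/2}$ for $a\ne b$, individual monotonicity fails with probability at most $A^22^{-D/2}\to0$.

Let $\mathcal O=\{Z<0\}$. From $z=\frac32U^2-\frac12V^2$,

$$\mu^{\otimes3}(\mathcal O)=\frac{\int_0^{1/4}[v(1-v)]^{D/2-1}dv}{\mathrm B(D/2,D/2)}\sim\sqrt{\frac2{\pi D}}\,q.$$

Here the numerator is asymptotic to $\frac4D(3/16)^{D/2}$ by expansion at the endpoint, and the denominator to $2^{1-D}\sqrt{2\pi/D}$ by Stirling's formula.

The law $\nu=\mathcal N(0,G^\star)^{\otimes D}$ has density $e^{-Z/3}/q$, which exceeds $1/q$ on $\mathcal O$. Let $T$ be the event that $\log f_S\le0.04|S|D$ for $|S|\in\{1,2\}$. By the table in Appendix C.1 and Chebyshev's inequality, $\nu(T^c)=O(1/D)$. The expected number of triples in $\mathcal O\setminus T$ is therefore $O(A^3q/D)\to0$.

Index the indicators $X_\iota$ of $\mathcal O\cap T$ by $\iota=(a,\{b,c\})$. Their total mean tends to λ. Call two indices neighbors if they share an alternative. Each indicator is independent of the family of its non-neighbors, so Arratia et al. (1989, Theorem 1) gives

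$$\Big|\mathbb P\Big(\sum_\iota X_\iota=0\Big)-e^{-\sum_\iota\mathbb EX_\iota}\Big|\le\sum_{\iota\sim\iota'}\mathbb EX_\iota\,\mathbb EX_{\iota'}+\sum_{\iota\sim\iota',\ \iota\ne\iota'}\mathbb E[X_\iota X_{\iota'}].$$

The first sum is $O(A^5q^2)\to0$. In the second, indices sharing three alternatives contribute nothing, since a triangle has at most one obtuse angle.

Given the vertices in a set $S$ of size $n\in\{1,2\}$, the probability of $\mathcal O\cap T$ is at most $qf_S\mathbf 1\{f_S\le e^{0.04nD}\}$. So the second sum is at most

$$C\sum_{n=1}^2A^{6-n}q^2e^{0.04nD}=O(D)\sum_{n=1}^2\big(e^{0.04D}/A\big)^n\to0.\qquad\square$$

## D PROOFS FOR SPHERICAL AND SUB-GAUSSIAN FEATURES

### D.1 The sphere

*Proof of Proposition 2.* Rescale to unit vectors. Individual monotonicity holds by Cauchy–Schwarz. For $n\in\{2,3\}$ independent vectors, the off-diagonal entries of the Gram matrix Γ have density $c_{n,D}(\det\Gamma)^{(D-n-1)/2}$ on $\{\Gamma\succ0\}$ (Muirhead, 1982, §5.1), where $\log c_{n,D}=O(\log D)$.

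Suppose $Z=1-\Gamma_{12}-\Gamma_{13}+\Gamma_{23}<0$. Then some off-diagonal entry exceeds 1/3 in absolute value, so $p_2\le A^2(8/9)^{D/2}D^{O(1)}$.

We also have $\det\Gamma\le16/27$. Indeed, symmetrize Γ in the indices 2 and 3, and move it toward $I$ until $Z=0$. By log-concavity and $\det\Gamma\le1$, neither step decreases the determinant. The off-diagonal entries become $(v,v,2v-1)$ with $v\in[0,1]$, and the determinant is $4v(1-v)^2\le16/27$. Hence $p_3\le A^3(16/27)^{D/2}D^{O(1)}$.

Conversely, fix $\varepsilon>0$. Let ν be the rotation-invariant law whose Gram entries are uniform on a small fixed cube inside $\{Z<0\}$, close to $(1/3,1/3,-1/3)$. For large $D$,

$$f_i=1,\qquad\log f_{ij}\le2(R_2+\varepsilon)D,\qquad\log f_{123}\le3(R_3+\varepsilon)D.$$

Since $R_2<R_3$, Lemma 1 applies with $h=(R_k+\varepsilon)D$. □

### D.2 The sub-Gaussian parameter

*Proof of Theorem 4.* As observed by Anonymous (2027, proof of Lemma 8), condition (1) holds if, for some $m$, all $\|x_a\|^2\ge m$ and all $|\langle x_a,x_b\rangle|\le m/3$ for $a\ne b$.

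**Case 1.** Rescale so that $K=1$. Let $s_i\ge\rho$ be the coordinate variances, and $V=\sum_is_i\ge\rho D$. Let $X,Y$ be independent copies of coordinate $i$, and $|t|\le1/2$. Using $e^v\le1+v+\frac12v^2e^{|v|}$, then $|XY|\le(X^2+Y^2)/2$, and then Cauchy–Schwarz,

$$\mathbb Ee^{tXY}\le1+\tfrac{t^2}2\big(\mathbb E[X^2e^{X^2/4}]\big)^2\le1+\tfrac{t^2}2s_i\,\mathbb E[X^2e^{X^2/2}]\le1+t^2s_i.$$

Taking $t=\pm1/12$ gives $\mathbb P(|\langle x_a,x_b\rangle|>V/6)\le2e^{-V/144}$.

With $L=\log(8/\rho)$, we have $\mathbb E(X^2-L)_+\le\mathbb Ee^{X^2-L}\le\rho/4$. So $\sum_i\min(x_{a,i}^2,L)$ has mean at least $3V/4$. Chernoff's lower-tail bound for independent variables in $[0,L]$ gives $\mathbb P(\|x_a\|^2<V/2)\le e^{-V/(24L)}$. Since $L>2$, a union bound proves the claim.

For optimality, choose $L\ge1$ with $Le^{-L}=\rho$. Let each coordinate equal $\pm\sqrt L$ with probability $e^{-L}/2$ each, and 0 otherwise. Its variance is ρ and its sub-Gaussian norm is at most 1. The three points $0,\pm\sqrt Le_1$ violate (1), and each has mass at least $\frac12e^{-L}\exp(-2e^{-L}D)$. As $e^{-L}\le\rho/\log(1/\rho)$, all three are sampled with probability tending to one when $\log A\ge C\bar\rho D$.

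**Case 2.** Apply Theorem 3, noting that $r\ge\rho D$. For optimality, take $\Sigma=\mathrm{diag}(1,\rho,\dots,\rho)$, for which $\tau_3\le(1+\rho D)/2$.

**Case 3.** Conditioning on $x_a$ gives $\mathbb P(|\langle x_a,x_b\rangle|>D/3)\le2e^{-D/(9K^2)}$, and a union bound proves the claim. For optimality, take the uniform law on the sphere of radius $\sqrt D$ in a subspace of dimension $d=\lceil C_0\rho D\rceil$. Its sub-Gaussian norm is at most $C\sqrt{D/d}$, which is at most $\rho^{-1/2}$ for a large universal $C_0$. Proposition 2 in dimension $d$ concludes. □
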